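# Allocation and Pricing of Substitutable Goods with Polynomially Many Single-Good Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rui, Liu and Whinston studied the allocation of $M$ types of divisible goods among $N$ agents. Each agent values a linear combination of the goods through a strictly increasing, strictly concave, continuously differentiable function. Their standardization theorem reduces this problem to a single-good problem once the right price vector is known, and they search for that vector by a heuristic with no bound on its length. We remove the need to know the prices. With $n=N+M$, our deterministic algorithm computes an exact optimal allocation, a regular indicator matrix and the equilibrium prices. It solves $O(Nn^3\log n)$ single-good problems and performs $O(Nn^4\log n)$ arithmetic operations and evaluations of agents' demands. These bounds count operations on real numbers and do not depend on the valuations, coefficients or supplies. For exponential valuations, and for power valuations with a common exponent, the total cost is $O(Nn^4\log n)$ operations when $\exp$ and $\ln$ count as one operation each.

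**Keywords:** substitutable goods, resource allocation, generalized flows, strongly polynomial algorithms

## 1 Introduction

A platform that buys display advertising for many clients must divide numerous audience categories among them. Each advertiser substitutes one category for another at its own rates, and each has diminishing returns. Rui et al. (2016) model this task as *nonlinear allocation with substitution* (NAS).

Their central result is the standardization theorem (their Theorem 2). Given the correct indicator matrix, which records who may hold what, and its price vector, all types can be converted into one standard good. One single-good problem and a linear system then solve NAS. Their regularity theorem (Theorem 3) restricts the search to regular matrices, but there are exponentially many of these. Their SIMS algorithm moves among them heuristically. They leave its complexity open and conjecture that it resembles that of the simplex method, which is exponential in the worst case.

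This paper makes two contributions. First, we prove a standardization theorem that needs no advance knowledge of the matrix or the prices. Under the original assumptions on valuations, NAS reduces exactly to a number of single-good problems, demand evaluations and real arithmetic operations that is polynomial in $N$ and $M$ alone (Theorem 1). We know of no earlier bound of this kind for general concave valuations and general substitution rates.

Second, we obtain explicit algorithms, in real arithmetic with $\exp$ and $\ln$, for two families (Corollary 1). One is the exponential family used by Rui et al. The other consists of power valuations with a common exponent, which covers weighted $p$-mean welfare for every finite $p<1$.

Our algorithm maintains blocks of agents and goods within which the equilibrium price ratios are already known. It lowers block prices toward equilibrium and routes money between blocks in whole units. A large flow between two blocks certifies their price ratio, and they are merged. Prices may have to fall through arbitrarily many orders of magnitude before this happens. We cross such stretches in single steps by keeping the prices of insignificant traders implicit.

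Section 2 reviews related work and Section 3 states the problem. Sections 4 and 5 develop the theory and the algorithm. Section 6 discusses implications and Section 7 concludes. All proofs are in the Appendix.

## 2 Research Background

NAS is a concave generalized flow problem. Végh (2014) gave a combinatorial algorithm for such problems, and Jiang et al. (2026) gave a faster interior-point method under barrier access to the functions. The separable convex method of Chubanov (2016) also applies. For general valuations these methods return approximate solutions, in time that grows with the accuracy and the numerical range of the data. Hochbaum (1994) showed that, in algebraic models of computation, such dependence is unavoidable even for one good. Our result shows that additional goods cause no further dependence of this kind.

A second literature gives exact algorithms for special objectives. Logarithmic valuations yield the linear Fisher market, solved in polynomial time by Devanur et al. (2008) and in strongly polynomial time by Orlin (2010). Garg et al. (2026) extend the latter result to quasi-linear buyers. Cui et al. (2026) treat separable quadratic objectives, with an operation count that depends on the constraint matrix. Linear programming now has strongly polynomial algorithms; see Li et al. (2026), who improve the first one, due to OpenAI. These cover explicitly given piecewise-linear valuations, but not strictly concave ones.

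Two earlier reductions handle general objectives through oracles. When all valuation coefficients are 0 or 1, the attainable utilities form a polymatroid, and the decomposition algorithm of Fujishige (1980) and Groenevelt (1991) reduces NAS to single-good problems. General coefficients destroy this structure. Végh (2016) gives a strongly polynomial oracle framework for convex-cost flows without gains. In logarithmic prices, the dual of NAS is a convex network problem of that kind when each agent's spending is nonincreasing in her price. This condition fails for exponential valuations and for $p$-means with $p<0$.

The closest work in technique is the algorithm of Olver and Végh (2020) for linear generalized flows. We borrow their integral relabeled flows, the scaling of a set of labels, the ideas of safe labels and abundant arcs, and the additive style of analysis. Contraction of abundant arcs goes back to Orlin (1993). In their problem the node demands are constants. Here they are arbitrary monotone functions of price, so a supplier can withdraw and re-enter many times. What we add is the implicit treatment of small traders and a bound on these re-entries that holds for all valuations in the model.

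## 3 Problem Formulation

Agent $i$ has coefficient $\alpha_{im}\ge0$ for type $m$, whose supply is $\omega_m$. The problem is

$$
\text{(NAS)}\qquad \max_{\mathbf x\ge0}\ \sum_i Q_i\Big(\sum_m\alpha_{im}x_{im}\Big)\quad\text{s.t.}\quad \sum_i x_{im}\le\omega_m\ \ \forall m .
$$

Each $Q_i$ is strictly increasing, strictly concave and continuously differentiable on $(0,\infty)$. Its value at 0 is its limit there, which may be $-\infty$. After trivial deletions, every supply is positive, every type is valued by some agent, and every agent values some type. Put $n=N+M$.

The *demand* $d_i(\beta)\in[0,\infty]$ is the maximizer of $Q_i(u)-\beta u$ over $u\ge0$, or $\infty$ if there is none. It is continuous and nonincreasing in $\beta>0$, and strictly decreasing where it is positive and finite. It tends to $\infty$ as $\beta\to0$ and to $0$ as $\beta\to\infty$.

For the analysis, fix an optimal $\mathbf x^*$. Put $u_i^*=\sum_m\alpha_{im}x^*_{im}$, $\beta_i^*=Q_i'(u_i^*)$ and $p_m^*=\max_i\alpha_{im}\beta^*_i$. These prices are positive. They are finite because an agent with $Q_i'(0)=\infty$ has $u_i^*>0$. The first-order conditions (Rui et al., 2016, Proposition 5) give

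$$
p_m^*\ge\alpha_{im}\beta_i^*\ \text{ with equality if }x^*_{im}>0,\qquad \sum_i x^*_{im}=\omega_m,\qquad u_i^*=d_i(\beta_i^*). \tag{1}
$$

An *indicator matrix* $\mathbf I$ marks the pairs $(i,m)$ allowed a positive allocation. A *price vector* for it is a vector $\mathbf p>0$ such that $I_{im}=1$ only if $m$ maximizes $\alpha_{im}/p_m$. Two types are connected via agent $i$ if she may hold both. The matrix is *regular* if each type is connected to each component of the remaining types via at most one agent.

We count arithmetic operations and comparisons on real numbers. The valuations are accessed in two ways. A *demand evaluation* returns $d_i(\beta)$. A *single-good call* takes a nonempty list of agents, with repetitions allowed, numbers $a_i>0$ and a supply $\Omega>0$. It returns the unique $\lambda>0$ with

$$
\sum_i a_i\,d_i(a_i\lambda)=\Omega. \tag{2}
$$

This is the multiplier of the single-good NAS problem $\max\{\sum_iQ_i(z_i/a_i):\sum_iz_i\le\Omega,\ \mathbf z\ge0\}$, which Algorithm 2 of Rui et al. computes.

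**Example 1.** Single-good calls cannot be dispensed with. Take one unit of one good, unit coefficients, $Q_1=\ln u$ and $Q_2=2\sqrt u$. The demands are $1/\beta$ and $1/\beta^2$, so arithmetic and demand evaluations produce only rational numbers. Yet $u_1^*=(\sqrt5-1)/2$.

## 4 Theory

Our main result is the following.

**Theorem 1 (Polynomial Standardization).** *Under the assumptions of Section 3, a deterministic algorithm computes an optimal allocation whose support is a regular indicator matrix, together with the price vector $\mathbf p^*$ for that matrix. It uses $O(Nn^4\log n)$ real arithmetic operations, comparisons and demand evaluations, and $O(Nn^3\log n)$ single-good calls. Each call has at most $4N^2$ agents, counted with repetition.*

This section shows how to recognize an equilibrium price ratio from approximate information. Section 5 shows how to obtain that information.

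### 4.1 Blocks and Standardization

**Definition 1 (Block Partition).** A *block partition* is a partition of the agents and types into blocks, together with positive weights $\pi_i,\pi_m$. For each block $B$ there must be a number $\lambda_B^*$ such that $\beta_i^*=\pi_i\lambda^*_B$ and $p^*_m=\pi_m\lambda_B^*$ for all $i,m\in B$.

The algorithm knows the weights but not the $\lambda_B^*$. Singletons with weight 1 form a block partition. Each block is a standardized economy, with supply and net demand

$$
\Omega_B=\sum_{m\in B}\pi_m\omega_m,\qquad D_B(y)=\sum_{i\in B}\pi_id_i(\pi_iy)-\Omega_B .
$$

If $B$ contains an agent and $q>-\Omega_B$, one single-good call finds the unique solution of $D_B(y)=q$.

For $B\ne C$, let $\gamma_{BC}$ be the largest $\alpha_{im}\pi_i/\pi_m$ with $m\in B$ and $i\in C$, or 0 if there is no such pair. Let $\Gamma_{BC}$ be the largest product of the $\gamma$'s along a path from $B$ to $C$, with $\Gamma_{BB}=1$. This is the best rate for converting the standard good of $B$ into that of $C$.

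### 4.2 The Market Between Blocks

Each block containing a type gives a *seller* $s$, and each block containing an agent gives a *buyer* $b$. A block containing both gives two separate *traders*. There are at most $M$ sellers and $N$ buyers. Define

$$
S_s(y)=\max\{-D_s(y),0\},\qquad R_b(y)=\max\{D_b(y),0\}.
$$

The supply $S_s$ is nondecreasing and the demand $R_b$ is nonincreasing. For a trader $a$, let $y_a^*$ be the number $\lambda^*$ of its block. A pair $(s,b)$ is *linked* if $\Gamma_{sb}>0$. Every buyer is linked to a seller, and we consider only linked pairs from now on.

**Lemma 1.** *Every cycle of blocks has $\gamma$-product at most 1, and $y_s^*\ge\Gamma_{sb}y_b^*$ for all pairs. There are payments $f^*_{sb}\ge0$, positive only where $y_s^*=\Gamma_{sb}y_b^*$, such that*

$$
\sum_bf^*_{sb}=y_s^*S_s(y_s^*),\qquad \sum_sf^*_{sb}=y^*_bR_b(y_b^*).
$$

A pair *can trade* if $S_s(\Gamma_{sb}y)>0$ and $R_b(y)>0$ for some $y$. The seller and buyer of a single block cannot trade.

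**Lemma 2.** *One single-good call decides whether a pair from different blocks can trade. If it can, the call returns a price $\xi_{sb}$ with*

$$
\Gamma_{sb}S_s(\Gamma_{sb}\xi_{sb})=4N\,R_b(\xi_{sb})>0. \tag{3}
$$

We put $\xi_{sb}=\infty$ for pairs that cannot trade.

**Proposition 1.** *If no pair can trade, the output of Theorem 1 can be computed with at most $N$ single-good calls and $O(n^3)$ other operations.*

### 4.3 Approximate Prices and Exact Ratios

We measure money in a unit $\delta>0$. The revenue $\phi_s(y)=yS_s(y)$ is continuous, runs from 0 to $\infty$, and is strictly increasing where positive. So there is a unique price $h_s(\delta)$ with

$$
\phi_s(h_s(\delta))=2\delta .
$$

The function $h_s$ is increasing, and $h_s(\delta)/\delta=2/S_s(h_s(\delta))$ is nonincreasing. The algorithm never evaluates $h_s$.

**Definition 2 (State).** A *state* consists of a unit $\delta$, a set of *active* buyers, integers $k_s\ge0$, an integer flow $g_{sb}\ge0$, and *stored prices* $\bar y$ for the sellers and the active buyers. A seller is *idle* if $k_s=0$, and only an idle seller may have $\bar y_s=\infty$. The *prices* of the state are

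$$
y_s=\begin{cases}\min\{\bar y_s,h_s(\delta)\}&s\text{ idle},\\ \bar y_s&\text{otherwise},\end{cases}\qquad
y_b=\begin{cases}\bar y_b&b\text{ active},\\ \min_s y_s/\Gamma_{sb}&\text{otherwise}.\end{cases}
$$

Write $g_s=\sum_bg_{sb}$ and $g_b=\sum_sg_{sb}$. The *levels* are $\ell_s=y_sS_s(y_s)/\delta$ and $\ell_b=y_bR_b(y_b)/\delta$. Thus seller $s$ has goods worth $\ell_s$ units, has offered $k_s$ units, and has sold $g_s$ units. A pair is *tight* if $y_s=\Gamma_{sb}y_b$. Put $\varepsilon=1/(2N)$.

**Definition 3 (Valid State).** A state is *valid* if the following hold.

- **(V1)** $y_s\ge\Gamma_{sb}y_b$ for all pairs. If $g_{sb}>0$, then $b$ is active and the pair is tight.
- **(V2)** Every seller has $k_s-g_s\in\{0,1\}$, $\ k_s\le\ell_s\le g_s+2$, and $y_s\Omega_s>k_s\delta$.
- **(V3)** Inactive buyers have $\ell_b\le\varepsilon$. Active buyers have $\ell_b\ge\max\{\varepsilon,g_b-1\}$.
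- **(V4)** Every trader has $y_a\ge y_a^*$.

**Theorem 2 (Merging).** *In a valid state:*

*(a) $\sum_b\ell_b\le\sum_s\ell_s$;*

*(b) if $g_{sb}>N+2M$, then $s$ and $b$ come from different blocks and $y_s^*=\Gamma_{sb}y_b^*$.*

Part (b) adapts the abundant-arc lemma of Olver and Végh (2020) to price-dependent demand. Intuitively, at most $N+2M$ units remain to be reallocated, and that is too little to displace a larger flow.

## 5 The Standardize-and-Merge Algorithm

### 5.1 The Price-Descent Procedure

Assume that some pair can trade. The procedure passes through valid states while increasing the total flow. Each step consists of a *move*, which lowers $\delta$, and an *event*.

A seller with an unsold offer, $k_s=g_s+1$, is a *root*. Form a directed graph $H$ on the traders. It has an arc $s\to b$ with factor $1/\Gamma_{sb}$ for every pair, and an arc $b\to s$ with factor $\Gamma_{sb}$ whenever $g_{sb}>0$. The *slope* of trader $a$ is

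$$
c_a=\min\Big\{\frac{y_r}{\delta}\times(\text{product of the factors on }P):\ P\text{ a path from a root }r\text{ to }a\Big\},
$$

with $c_a=\infty$ if there is no such path. A simple path attaining the minimum is a *best path*. To *push* to $a$ is to add 1 to $g$ on the forward arcs of a best path to $a$ and subtract 1 on its backward arcs.

The *move to $t\le\delta$* replaces $\delta$ by $t$ and each stored price $\bar y_a$ by $\min\{\bar y_a,c_at\}$.

For each buyer, let $\zeta_b$ solve $c_bR_b(\zeta_b)=g_b+\varepsilon$, with $\zeta_b=\infty$ if $c_b=\infty$. For each inactive buyer, put

$$
X_b=\min\Big\{\min_s\bar y_s/\Gamma_{sb},\ \ \zeta_b,\ \min_{s\text{ idle}}\xi_{sb}\Big\}.
$$

We list the following events, each with a time $t$ computed before the move.

1. **Offer**, for a non-root $s$ and an active $b$. Its time is $t=\phi_s(\Gamma_{sb}\bar y_b)/(k_s+2)$, and it is listed only if $t>0$ and $c_bt\ge\bar y_b$. *Action:* set $\bar y_s=\Gamma_{sb}\bar y_b$ and increase $k_s$ by 1.
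2. **Withdrawal**, for a seller with $k_s\ge1$ and $c_s<\infty$ whose block contains an agent. Its time solves $c_sS_s(c_st)=k_s$. *Action:* push to $s$ unless $s$ is a root, and then decrease $k_s$ by 1.
3. **Delivery**, for an active $b$ with $c_b<\infty$. Its time is $t=\min\{\bar y_b,\zeta_b\}/c_b$. *Action:* push to $b$.
4. **Activation**, for an inactive $b$ with $X_b<\infty$ and $R_b(X_b)>0$. Its time is $t=X_bR_b(X_b)/\varepsilon$. *Action:* make $b$ active with $\bar y_b=X_b$.

A *step* selects one listed event of largest time, moves to that time, and performs its action. Ties are broken arbitrarily.

In the *initial state* no buyer is active, $k=0$, $g=0$, and every $\bar y_s=\infty$. Only activations are then listed. Their times do not depend on $\delta$, and there is at least one because some pair can trade. We take $\delta$ to be the largest of these times.

**Proposition 2.** *The initial state is valid. In every state reached, some event is listed, all listed times lie in $(0,\delta]$, and the step yields a valid state. Actions change no prices. During moves, each $y_a$ is nonincreasing and each $y_a/\delta$ is nondecreasing.*

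**Proposition 3.** *The total flow $\sum_{s,b}g_{sb}$ reaches $2n^2$ within $O(n^2\log n)$ steps.*

The reason is that a seller's level must rise by a full unit before each new offer. This requires its price to rise relative to $\delta$, which forces up the level of a buyer. Buyers' levels never fall, and active buyers' levels stay between $\varepsilon$ and $O(n^2)$.

### 5.2 The Complete Algorithm

> **Algorithm 1: Standardize and Merge**
>
> 1. Start with singleton blocks of weight 1.
> 2. Compute $\Gamma$ and all $\xi_{sb}$. If no pair can trade, finish by Proposition 1.
> 3. Run price descent from the initial state until the total flow is $2n^2$.
> 4. Cancel cycles in the support of $g$, keeping all $g_s$ and $g_b$ fixed, until the support is a forest.
> 5. Choose a pair with the largest $g_{sb}$. Multiply the weights in the block of $s$ by $\Gamma_{sb}$, merge it with the block of $b$, and return to Step 2.

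**Example 2.** Let $N=M=1$, $Q=\ln u$ and $\alpha=\omega=1$. Then $\xi_{sb}=4$ and the initial unit is 2. After the activation, offers and deliveries alternate at times $2,\,2,\,4/3,\,2/3,\,1/2,\,2/5,\dots$. The price after $j$ deliveries is $(j+1)/(j-\frac12)$. At $j=8$ the two blocks merge, and one call returns the exact price 1.

### 5.3 Explicit Valuations

**Corollary 1.** *Count $\exp$ and $\ln$ as single real operations. Then NAS can be solved exactly, with no oracle, in $O(Nn^4\log n)$ operations in each of the following cases:*

*(a) $Q_i(u)=v_i(1-e^{-u})$ with $v_i>0$;*

*(b) $Q_i'(u)=v_i(u+o_i)^{-\eta}$ with $v_i>0$, $o_i\ge0$ and a common $\eta>0$.*

Case (b) with $o_i=0$ is weighted $p$-mean welfare with $p=1-\eta$. For the Fisher market, where also $\eta=1$, the algorithm of Orlin (2010) has a better bound.

## 6 Implications for Online Display Advertising

Rui et al. propose two uses for a solution of NAS. The prices tell a platform which audience categories to buy, and the allocation supplies targets for an ad scheduler. Corollary 1(a) provides both exactly for the valuations in their experiments. Its operation bound is unaffected by disparities in campaign values or audience sizes, which can be very large in this market.

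Theorem 1 also allows each campaign its own functional form. A platform that changes its valuation model needs to replace only the demand evaluation and the single-good solver.

## 7 Conclusion

We have shown that standardization does not require the optimal indicator matrix or its prices to be known. For smooth, strictly increasing, strictly concave valuations, polynomially many single-good problems and demand evaluations determine both.

The result has limitations. It counts exact operations on real numbers, and we do not bound the bit lengths of intermediate values. It concerns a new algorithm, so the worst case of the SIMS heuristic remains open. We report no experiments and make no claim about practical speed. Natural next steps are to lower the dependence on $M$ and to allow transportation costs.

# Appendix

## A Technical Results and Proofs

### A.1 The Market Between Blocks

**Proof of Lemma 1.** By (1), $\lambda_B^*\ge\gamma_{BC}\lambda_C^*$. Multiplying along cycles and paths gives the first two claims.

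For $B\neq C$, put $F_{BC}=\sum_{m\in B,\,i\in C}p_m^*x^*_{im}$. By (1), $F_{BC}>0$ implies $\lambda_B^*=\gamma_{BC}\lambda_C^*$. The net inflow of $F$ at $B$ is

$$
\sum_{i\in B}\beta_i^*u_i^*-\sum_{m\in B}p_m^*\omega_m=\lambda_B^*D_B(\lambda_B^*).
$$

Decompose $F$ into cycles and into paths from blocks of negative net inflow to blocks of positive net inflow. Let $f^*_{sb}$ be the total on paths from $s$ to $b$. This gives the stated sums. Each such path has product $y_s^*/y_b^*\ge\Gamma_{sb}$, and equality holds because $\Gamma_{sb}$ is the largest product. ∎

**Proof of Lemma 2.** The equation

$$
\Gamma_{sb}D_s(\Gamma_{sb}y)+4N\,D_b(y)=0
$$

has the form (2). The list consists of the agents of $s$, with $a_i=\Gamma_{sb}\pi_i$, and $4N$ copies of each agent of $b$, with $a_i=\pi_i$. It has at most $4N^2$ entries, and the supply is $\Gamma_{sb}\Omega_s+4N\Omega_b>0$. Let $\xi$ be the solution.

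If $D_b(\xi)>0$, the pair can trade and (3) holds. Otherwise $D_b(\xi)\le0\le D_s(\Gamma_{sb}\xi)$. Then $R_b(y)=0$ for $y\ge\xi$ and $S_s(\Gamma_{sb}y)=0$ for $y\le\xi$, so the pair cannot trade. ∎

**Proof of Proposition 1.** A pair with $f^*_{sb}>0$ can trade at $y=y_b^*$. Hence $f^*=0$, and $D_B(\lambda_B^*)=0$ for every block. A block containing a type therefore contains an agent, and one call finds its $\lambda_B^*$. This determines $\mathbf p^*$.

Put $\beta_i=\min_mp^*_m/\alpha_{im}\ge\beta_i^*$. Equality holds if $u_i^*>0$, so $d_i(\beta_i)=u_i^*$ in all cases. Seek $e_{im}\ge0$, supported where $p_m^*=\alpha_{im}\beta_i$, with

$$
\sum_ie_{im}=p_m^*\omega_m,\qquad\sum_me_{im}=\beta_iu_i^* .
$$

The values $p_m^*x^*_{im}$ form a solution, so a maximum flow computation finds one in $O(n^3)$ operations.

If the support contains a cycle, alternately add and subtract around it until an entry vanishes. This preserves all sums. Inserting the entries one at a time, we reach a forest in $O(MNn)$ operations.

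The allocation $x_{im}=e_{im}/p_m^*$ is feasible and gives the utilities $u_i^*$, so it is optimal. By construction, $\mathbf p^*$ is a price vector for its support. If a type were connected to a component of the remaining types via two agents, the support would contain a cycle. So the support is regular. ∎

### A.2 Comparison with Equilibrium

Put $r_a=y_a^*/y_a$. In any state satisfying (V1), Lemma 1 gives

$$
(s,b)\text{ tight}\ \Rightarrow\ r_s\ge r_b,\qquad\qquad f^*_{sb}>0\ \Rightarrow\ r_s\le r_b. \tag{4}
$$

**Proof of Theorem 2.** Put $e_b=\ell_b$ and $e_s=-\ell_s$. Let $\theta_1<\dots<\theta_J$ be the values of $r$, and let $T_j=\{a:r_a\le\theta_j\}$. By (4), buyers in $T_j$ receive $f^*$ only from sellers in $T_j$. Using (V4) and the monotonicity of $S$ and $R$,

$$
P_j:=\sum_{a\in T_j}r_ae_a\le\frac1\delta\Big(\sum_{b\in T_j}y_b^*R_b(y_b^*)-\sum_{s\in T_j}y_s^*S_s(y_s^*)\Big)\le0 .
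$$

Summation by parts yields

$$
\sum_{a\in T_j}e_a=\frac{P_j}{\theta_j}+\sum_{l<j}P_l\Big(\frac1{\theta_l}-\frac1{\theta_{l+1}}\Big)\le0. \tag{5}
$$

Taking $j=J$ proves (a).

For (b), the pair is tight, so $r_s\ge r_b$. Suppose $r_s>r_b=\theta_j$. By (4), sellers in $T_j$ send $g$ only to buyers in $T_j$. Since $s\notin T_j$, conditions (V2), (V3) and (5) give

$$
g_{sb}\le\sum_{b'\in T_j}g_{b'}-\sum_{s'\in T_j}g_{s'}\le\sum_{b'\in T_j}(\ell_{b'}+1)-\sum_{s'\in T_j}(\ell_{s'}-2)\le N+2M,
$$

a contradiction. Hence $r_s=r_b$, which means $y_s^*=\Gamma_{sb}y_b^*$.

If $s$ and $b$ came from one block $B$, then $y_s=y_b$. Since $\ell_s\ge1$ and $\ell_b\ge\varepsilon$, the function $D_B$ would be both negative and positive at that price. ∎

The next lemma is used to maintain (V4). An arc of $H$ is called tight if its pair is tight.

**Lemma 3.** *Let a state satisfy (V1) and (V2). Suppose that every trader $a$ with $y_a<y_a^*$ has these two properties:*

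*(i) it is reachable along tight arcs of $H$ from a seller with $\ell_s\ge g_s+1$;*

*(ii) if it is a buyer, then $\ell_a\le g_a+\varepsilon$.*

*Then (V4) holds.*

**Proof.** Suppose that $\max_ar_a>1$, and let $U$ be the set of maximizers. By (4), sellers in $U$ send $f^*$ only to buyers in $U$. So

$$
\sum_{s\in U}y_s^*S_s(y_s^*)\le\sum_{b\in U}y_b^*R_b(y_b^*).
$$

On $U$, the prices $y^*$ exceed $y$ by a common factor. Monotonicity therefore gives $\sum_{s\in U}\ell_s\le\sum_{b\in U}\ell_b$.

By (4), no tight forward arc enters $U$, so buyers in $U$ receive $g$ only from sellers in $U$. Let $G$ be the flow from sellers in $U$ to buyers outside $U$. Then, by (ii),

$$
G+\sum_{s\in U}(\ell_s-g_s)\le\sum_{b\in U}(\ell_b-g_b)\le N\varepsilon=\tfrac12 .
$$

All terms on the left are nonnegative, and $G$ is an integer. Thus $G=0$, so no backward arc enters $U$ either. Moreover, no seller in $U$ has $\ell_s\ge g_s+1$. This contradicts (i). ∎

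### A.3 Correctness of Price Descent

Write $y_a(t)$ and $\ell_a(t)$ for the prices and levels after a move to $t$. For an inactive buyer, $c_b=\min_sc_s/\Gamma_{sb}$, and so

$$
y_b(t)=\min\Big\{\min_s\bar y_s/\Gamma_{sb},\ \ c_bt,\ \min_{s\text{ idle}}h_s(t)/\Gamma_{sb}\Big\}. \tag{6}
$$

We use this formula for all $t>0$. Every price is a minimum of constants, multiples of $t$, and multiples of the functions $h_s(t)$. Hence

$$
\text{as }t\text{ falls, }y_a(t)\text{ does not rise, and }y_a(t)/t\text{ and }\ell_b(t)\text{ do not fall.} \tag{7}
$$

**Lemma 4.** *Let $b$ be inactive in a valid state or in the initial state. If its activation is listed with time $T$, then $y_b(T)=X_b$ and $\ell_b(T)=\varepsilon$, and $\ell_b(t)\le\varepsilon$ holds exactly for $t\ge T$. If its activation is not listed, then $\ell_b(t)=0$ for all $t$.*

**Proof.** Suppose that the activation is listed, and write $X=X_b$. The value $R_b(X)$ is finite. This is clear if $X$ equals $\zeta_b$ or some $\xi_{sb}$, and otherwise $X\ge y_b\ge y_b^*$. We compare the three kinds of terms in (6) with $X$ at $t=T$.

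- The first term is at least $X$ by definition.
- We have $c_bT=Xc_bR_b(X)/\varepsilon\ge X$ because $X\le\zeta_b$. Equality holds if $X=\zeta_b$.
- For idle $s$, the inequality $h_s(T)\ge\Gamma_{sb}X$ is equivalent to $\Gamma_{sb}S_s(\Gamma_{sb}X)\le4NR_b(X)$. If the pair can trade, this follows from $X\le\xi_{sb}$ and (3), with equality if $X=\xi_{sb}$. If it cannot trade, the left side is zero because $R_b(X)>0$.

At least one equality holds, so $y_b(T)=X$ and $\ell_b(T)=\varepsilon$. By (7), $\ell_b(t)\le\varepsilon$ for $t\ge T$. For $t<T$, either $y_b(t)<X$, which strictly raises $R_b$, or $y_b(t)=X$, which strictly raises $y_b(t)/t$. In both cases $\ell_b(t)>\varepsilon$.

Now suppose that the activation is not listed. A finite $\zeta_b$, or a finite $\xi_{sb}$ with $s$ idle, would force $R_b(X_b)>0$. So $c_b=\infty$ and no idle seller can trade with $b$. By (6), $y_b(t)$ equals $X_b$ or some $h_s(t)/\Gamma_{sb}$ with $s$ idle. The function $R_b$ vanishes at the former by assumption, and at the latter because $S_s(h_s(t))>0$. ∎

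**Proof of Proposition 2.** In the initial state every seller has level 2, and every buyer is tight with a seller. Conditions (V1) and (V2) are immediate. Lemma 4 gives (V3), and Lemma 3 gives (V4). Now consider any valid state reached by the procedure.

*1) Slopes.* By (V1), along each arc of $H$ the price at the head is at most the factor times the price at the tail. So cycles have product at least 1, and $c_a\delta\ge y_a$ with equality at roots. Also $c_s\ge\Gamma_{sb}c_b$, with equality if $g_{sb}>0$. Idle sellers have no entering arcs and have slope $\infty$. Inactive buyers have no leaving arcs.

The ratio $y_a/c_a$ is nonincreasing along a best path. Let $a$ be a non-idle seller or an active buyer with $c_at\le\bar y_a$. Then every trader $a'$ on a best path to $a$ has $y_{a'}(t)=c_{a'}t$. Hence

$$
c_at\le\bar y_a\ \Rightarrow\ \text{every best path to }a\text{ is tight after the move to }t. \tag{8}
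$$

*2) Listed times lie in $(0,\delta]$.* For an offer, $\phi_s(\Gamma_{sb}\bar y_b)\le\ell_s\delta\le(k_s+2)\delta$.

For a withdrawal, (V2) gives $0<k_s/c_s<\Omega_s$. So the equation has a unique solution, found by one call. Since $c_sS_s(\bar y_s)\ge\ell_s\ge k_s$, the solution satisfies $c_st\le\bar y_s\le c_s\delta$.

For a delivery, $c_bt\le\bar y_b\le c_b\delta$. For an activation, use Lemma 4 and (V3).

*3) Some event is listed.* The first step is an activation, so afterwards there is an active buyer $b$. If $c_b<\infty$, its delivery is listed.

Suppose that $c_b=\infty$. Since $R_b(y_b^*)\ge R_b(y_b)>0$, some seller has $f^*_{sb}>0$. For this seller, $\phi_s(\Gamma_{sb}y_b)\ge\phi_s(y_s^*)>0$. It is not a root, because $c_b=\infty$. So the offer for $(s,b)$ is listed.

From here on, $t$ is the largest listed time.

*4) A bound on supply.* For every non-root $s$ and active $b$ we claim that

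$$
\phi_s(\Gamma_{sb}y_b(t))\le(k_s+2)\,t. \tag{9}
$$

Put $t'=\max\{t,\bar y_b/c_b\}$, so that $y_b(t)/t=\bar y_b/t'$. We have $\phi_s(\Gamma_{sb}\bar y_b)\le(k_s+2)t'$, since otherwise an offer with time greater than $t$ would be listed. Together with $S_s(\Gamma_{sb}y_b(t))\le S_s(\Gamma_{sb}\bar y_b)$, this gives (9).

*5) The move preserves (V1).* For non-idle sellers and active buyers, both $\bar y$ and $c$ satisfy the required inequalities and equalities. Hence so does $\min\{\bar y,ct\}$. For idle $s$ and active $b$, we have $\bar y_s\ge\Gamma_{sb}y_b(t)$, and (9) gives $h_s(t)\ge\Gamma_{sb}y_b(t)$. For inactive buyers, (V1) holds by definition.

*6) The move preserves (V2) and (V3).* A root keeps $y_s/\delta$ constant, so its level does not rise. An idle seller has level at most 2. Any other seller has $g_s=k_s\ge1$ and is tight with an active buyer, so (9) gives $\ell_s(t)\le g_s+2$.

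For the lower bound, let $k_s\ge1$. If the price of $s$ is unchanged, or its block has no agent, its level does not fall. Otherwise $\ell_s(t)=c_sS_s(c_st)\ge k_s$, because $t$ is at least the withdrawal time of $s$.

The last inequality in (V2) follows from (7). Condition (V3) follows from (7) and Lemma 4.

*7) The move preserves (V4).* A trader with $y_a(t)<y_a^*$ must have had its price strictly lowered by the move. We check the hypotheses of Lemma 3 for every trader whose price fell.

- A non-idle seller or active buyer is reachable from a root along tight arcs, by (8). A root has $\ell_s\ge k_s=g_s+1$.
- An active buyer has $c_bt<\bar y_b$. Since $t$ is at least its delivery time, $c_bt\ge\zeta_b$. Hence $\ell_b(t)=c_bR_b(c_bt)\le g_b+\varepsilon$.
- An idle seller has price $h_s(t)$, so its level is $2\ge g_s+1$.
- An inactive buyer has level at most $\varepsilon$. It is tight with a seller that attains the minimum defining its price, and that seller's price also fell.

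*8) The action preserves validity and prices.* At an offer, $y_b(t)=\bar y_b$. By (V1) and (V2),

$$
y_s(t)\ge\Gamma_{sb}\bar y_b,\qquad \phi_s(y_s(t))\le(k_s+2)t=\phi_s(\Gamma_{sb}\bar y_b).
$$

So $y_s(t)=\Gamma_{sb}\bar y_b$ and $\ell_s=k_s+2$ before the action. At a withdrawal, $\ell_s=k_s$ before the action. Thus

$$
\text{just after an offer or a withdrawal by }s,\qquad \ell_s=k_s+1. \tag{10}
$$

In both cases $k_s-g_s\in\{0,1\}$ afterwards, so (10) and $S_s\le\Omega_s$ give (V2) for $s$. A seller that becomes idle has level 1, so its price remains $\bar y_s$.

By part 2 and (8), a push uses only tight arcs, and the buyers on its path are active. It raises $g_r$ to $k_r$ at its initial root $r$ and leaves the totals at intermediate traders unchanged. At a delivery, $y_b(t)=c_bt\le\zeta_b$. So $\ell_b\ge g_b+\varepsilon$ before the push, and (V3) holds after it. At an activation, Lemma 4 shows that the price is unchanged and $\ell_b=\varepsilon$.

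The monotonicity claims of the proposition are (7). ∎

### A.4 The Number of Steps

**Proof of Proposition 3.** Consider any finite initial part of the run in which the total flow is at most $2n^2$. By Theorem 2(a) and (V2),

$$
\sum_b\ell_b\le2n^2+2M\le L:=4n^2
$$

throughout. The level of an active buyer is nondecreasing and lies in $[\varepsilon,L]$.

A delivery adds 1 to the total flow, and no other event changes the total. So there are at most $2n^2$ deliveries. There are at most $N$ activations, and there are no more withdrawals than offers. It remains to count offers.

Put $z_a=\ln(y_a/\delta)$, which never falls. Set aside each seller's first offer. To every other offer by $s$, attach the interval since the preceding offer or withdrawal by $s$. For a fixed seller these intervals are disjoint. During one interval $k_s$ has a constant value $k$, and by (10) the level rises from $k+1$ to $k+2$. Since $S_s(y_s)$ never rises,

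$$
z_s\text{ rises by at least }\ln\frac{k+2}{k+1}\text{ during the interval.} \tag{11}
$$

*Intervals with $k\ge1$.* Let $\Delta$ denote the change in one move, and put $\Phi=\sum_{\text{moves}}\sum_sg_s\,\Delta z_s$. While $s$ is a root, $\Delta z_s=0$. At all other times in the interval, $g_s=k$. By (11), the interval contributes at least

$$
k\ln\frac{k+2}{k+1}\ge\frac k{k+2}\ge\frac13
$$

to $\Phi$.

Pairs with positive flow are tight before and after a move. Hence $\sum_sg_s\Delta z_s=\sum_bg_b\Delta z_b$. Suppose that a move takes an active buyer's level from $\ell$ to $\ell'$. Since $R_b(y_b)$ does not fall, $\Delta z_b\le\ln(\ell'/\ell)$. By (V3),

$$
g_b\,\Delta z_b\le(\ell+1)\ln(\ell'/\ell)\le(\ell'-\ell)+\ln(\ell'/\ell).
$$

These bounds telescope to $\Phi\le L+N\ln(L/\varepsilon)$. So there are $O(n^2)$ such intervals.

*Intervals with $k=0$.* The interval ends with an offer for a pair $(s,b)$, at which time $y_s=\Gamma_{sb}y_b$. At its start, $y_s\ge\Gamma_{sb}y_b$. By (11), $z_b$ rises by at least $\ln2$. So either $b$ was activated during the interval, or it was active throughout and its level at least doubled.

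For a fixed pair, the first case occurs at most once and the second at most $\log_2(L/\varepsilon)$ times. So there are $O(MN\log n)$ such intervals.

Every such initial part therefore has $O(n^2\log n)$ steps. By Proposition 2 a next step always exists, so the total flow reaches $2n^2$ within this bound. ∎

### A.5 The Main Results

**Proof of Theorem 1.** Suppose that Step 2 of Algorithm 1 has a block partition in which some pair can trade. By Propositions 2 and 3, Step 3 ends in a valid state with total flow $2n^2$.

Cycle cancellation preserves integrality and all totals, and it only shrinks the support. So the state stays valid. The resulting forest has at most $n-1$ edges, and hence the chosen pair has $g_{sb}>2n\ge N+2M$. By Theorem 2(b), the two blocks are distinct and $y_s^*=\Gamma_{sb}y_b^*$. Step 5 therefore produces a block partition with one block fewer. After at most $n-1$ merges, Proposition 1 gives the required output.

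Each round computes $\Gamma$ by the Floyd–Warshall algorithm in $O(n^3)$ operations, which Lemma 1 permits. It makes at most $MN$ calls for the $\xi_{sb}$ and cancels cycles in $O(MNn)$ operations.

Each step of price descent has the following costs.

- **Slopes and best paths.** Apply the multiplicative form of Dijkstra's algorithm to the non-idle sellers and active buyers, whose prices are stored. Multiply each factor by the price at its tail and divide by the price at its head. All factors are then at least 1, and backward factors equal 1. So a seller can be scanned as soon as it is reached, and minimum selections are needed only among buyers. Including the slopes of inactive buyers, the cost is $O(Nn)$.
- **Offer times.** For a fixed buyer, evaluating $S_s$ for all sellers takes $O(n)$ operations and demand evaluations, because the blocks are disjoint. The total is $O(Nn)$.
- **Other times.** Each block containing an agent needs at most two calls, one for $\zeta_b$ and one for a withdrawal. The remaining work is $O(Nn)$.

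None of these computations uses $h_s$. There are $O(n^3\log n)$ steps over all rounds, each with $O(Nn)$ operations and $O(N)$ calls. The bounds follow. ∎

**Proof of Corollary 1.** The demands in cases (a) and (b) are, respectively,

$$
d_i(\beta)=\max\{0,\ln(v_i/\beta)\},\qquad d_i(\beta)=\max\{0,(v_i/\beta)^{1/\eta}-o_i\}.
$$

Each takes $O(1)$ operations to evaluate. The left side of (2) is piecewise linear in $-\ln\lambda$ in case (a), and in $\lambda^{-1/\eta}$ in case (b). Identical copies of an agent combine into one term. So a call with $j$ distinct agents has at most $j$ breakpoints, and sorting them solves it in $O(j\log(j+1))$ operations.

Each agent appears in at most two calls per step, so these calls cost $O(N\log n)$ per step. The calls for the $\xi_{sb}$ cost $O(MN^2\log n)$ per round. Both totals lie within $O(Nn^4\log n)$. ∎
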